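\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Xf}{\mathcal X_{\rm fin}}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\x}{{\bm x}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bz}{{\bm\zeta}}
\newcommand{\eps}{{\bm\varepsilon}}
\newcommand{\cop}{\succeq_{\mathcal C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cone}{cone}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Robust Quadratic Programming with Unbounded Mixed-Integer Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mittal, Gokalp and Hanasusanto proved that a robust convex quadratic program has an exact copositive reformulation of polynomial size when its mixed-integer polyhedral uncertainty set is bounded. We remove the boundedness assumption for rational data, so that even the integer parameters may take infinitely many values. If the objective has non-convex terms in the uncertain parameters, the same conclusion holds whenever the worst-case cost is finite on the polytope of decisions. Without finiteness, or without rationality, there may be no copositive reformulation of any size. The main tool is a domination theorem: every scenario can be replaced by one of singly exponential norm that is at least as adverse, simultaneously, for all bounded-above quadratic functions with integer coefficients of a given size. Over the same uncertainty sets, we also derive exact polynomial-size copositive reformulations of robust semidefinite constraints and of several classes of two-stage problems that lack complete recourse.
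\end{abstract}

\section{Introduction}\label{sec:intro}
Models in estimation, finance and inventory control often lead to quadratic programs
\begin{equation}\label{eq:nominal}
\begin{array}{cl}
\text{minimize}&\norm{\bm A(\x)\bxi}^2+\bm b(\x)^\top\bxi+c(\x)\\
\text{subject to}&\x\in\X,
\end{array}
\end{equation}
in which $\X$ is a polytope, $\bm A$ and $\bm b$ are affine, $c$ is convex quadratic, and $\bxi$ is a vector of parameters. When $\bxi$ is only known to lie in a set $\Xi$, robust optimization \cite{BEN} evaluates each decision at its most adverse scenario in $\Xi$. Parameters such as demands and event counts are integral and may have no natural upper limit. Unbounded parameters also appear when a recourse problem is replaced by its dual.

Mittal, Gokalp and Hanasusanto \cite[Theorem 3]{MGH} showed that the robust version of \eqref{eq:nominal} is equivalent to a copositive program of polynomial size if $\Xi$ is a \emph{bounded} mixed-integer polyhedral set. They extended this to non-convex terms in $\bxi$ and to two-stage problems with complete recourse. Boundedness enters their argument twice. It gives each integer parameter a finite binary expansion, so that Burer's completely positive reformulation \cite{Burer} applies, and it gives the copositive dual a Slater point.

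The second use of boundedness has received much attention. Strong duality for bounded mixed-binary quadratic programs is also established in \cite{BCDL,BBVP}. Cifuentes, Dey and Xu \cite{CDX} allow an unbounded feasible set when a convex function is minimized. They show that otherwise there can be a duality gap, and that the dual optimum need not be attained even in the bounded case. Copositive methods for two-stage and multi-stage problems are developed in \cite{HK,XB,XH} and surveyed in \cite{BG}. These reformulations do not cover unbounded integer parameters. There is a real obstacle: the convex hulls associated with unbounded integer quadratic programs, studied by Burer and Letchford \cite{BL}, have infinitely many facets, already in one variable.

A natural idea is to truncate $\Xi$. Del Pia, Dey and Molinaro \cite{DDM} proved that a rational mixed-integer quadratic program with a finite optimum has an optimal solution of polynomial encoding length; see \cite{AH,DS} for recent work on unboundedness and attainment. Their bound, however, depends on the encoding length of the objective, and hence on that of $\x$. A reformulation needs one truncation for a continuum of decisions, including irrational ones and ones at which the Hessian in $\bxi$ is arbitrarily close to singular. For objectives convex in $\bxi$, such a truncation can be obtained from the classical decomposition of mixed-integer sets \cite{Meyer}. The difficult case is an indefinite Hessian that varies with $\x$.

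This paper makes the following contributions, all for rational data.
\begin{enumerate}
\item We prove that the main theorem of \cite{MGH} holds for every nonempty mixed-integer polyhedral uncertainty set, bounded or not. With non-convex terms in $\bxi$, it holds whenever the worst-case cost is finite on $\X$ (Theorem~\ref{thm:main}). This rests on a bound on worst-case scenarios that is uniform over whole families of indefinite objectives (Theorem~\ref{thm:dom}).
\item We show that none of the remaining assumptions (finiteness, a polyhedral $\X$, rational data) can be dropped, even if reformulations of arbitrary finite size are allowed (Proposition~\ref{prop:limits}).
\item We pass from convex quadratic constraints to arbitrary linear matrix inequalities. A robust semidefinite or copositive constraint over any such $\Xi$ is equivalent to one copositive constraint of polynomial size with one additional scalar variable (Theorem~\ref{thm:lmi}).
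\item We give an exact copositive description of the decisions with finite worst-case cost. This yields reformulations of further non-convex problems, and of two-stage problems with neither bounded uncertainty nor complete recourse (Theorems~\ref{thm:infinite} and~\ref{thm:two}).
\end{enumerate}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:cop} contains the first two contributions, Section~\ref{sec:ext} contains the last two, and Section~\ref{sec:concl} concludes.

\paragraph{Notation:} We write $[I]=\{1,\dots,I\}$, $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a unit vector and $\mathbb I$ for the identity. The symbol $\norm{\cdot}$ denotes the Euclidean or spectral norm, and $\norm{\cdot}_F$ the Frobenius norm. The relation $\le$ is entrywise, and an array is \emph{bounded by} $\alpha$ if its entries lie in $[-\alpha,\alpha]$. For $\bm M$ in the space $\mathbb S^K$ of symmetric matrices, $\bm M\succeq\bm0$ means that $\bm M$ is positive semidefinite, and $\bm M\cop\bm0$ that it is copositive, i.e., $\bm v^\top\bm M\bm v\ge0$ for all $\bm v\ge\bm0$.

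\section{Problem Formulation}\label{sec:form}
We consider the robust quadratic program (RQP)
\begin{equation}\label{eq:RQP}
\begin{array}{cl}
\text{minimize}&\displaystyle Z(\x)=c(\x)+\sup_{\bxi\in\Xi}f(\x,\bxi)\\
\text{subject to}&\x\in\X,
\end{array}
\qquad
f(\x,\bxi)=\norm{\bm A(\x)\bxi}^2+\bxi^\top\bm D(\x)\bxi+\bm b(\x)^\top\bxi .
\end{equation}
The set $\X\subseteq\RR^n$ is a nonempty polytope, the maps $\bm A(\x)\in\RR^{M\times K}$, $\bm D(\x)\in\mathbb S^K$ and $\bm b(\x)\in\RR^K$ are affine, and $c$ is convex quadratic. The choice $\bm D=\bm0$ gives the robust version of \eqref{eq:nominal}. The uncertainty set
\[
\Xi=\left\{\bxi\in\RR^K_+:\ \bm S\bxi=\bm t,\ \ \xi_\ell\in\ZZ\ \ \forall\ell\in[L]\right\},\qquad\bm S\in\RR^{J\times K},
\]
is assumed only to be nonempty. We put
\[
\K=\{\bm d\in\RR_+^K:\bm S\bm d=\bm0\}\qquad\text{and}\qquad\Xf=\{\x\in\X:Z(\x)<\infty\}.
\]

All data are rational. After scaling the constraints and the objective, we may assume that $\bm S$, $\bm t$, the coefficients of $\bm A,\bm D,\bm b$, and the coefficients of the inequalities defining $\X$ are integers bounded by some integer $\gamma\ge1$. The cone $\K$ is then generated by finitely many integer vectors, and $\Xi+(\K\cap\ZZ^K)=\Xi$. We use standard facts about polyhedra from \cite{Schrijver}.

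\begin{ex}[Detector Design]
In normal operation, sensor $i\in[n]$ reads $\bm a_i^\top\bxi$, where $\bxi\in\ZZ^K_+$ is an unknown vector of counts. A given fault produces the readings $y_1,\dots,y_n$. The weights $\x$ in the unit simplex that best separate this fault from normal operation minimize
\[
Z(\x)=\sup_{\bxi\in\ZZ_+^K}\ -\sum_{i\in[n]}x_i(\bm a_i^\top\bxi-y_i)^2 .
\]
This has the form \eqref{eq:RQP} with $\bm A=\bm0$ and $\bm D(\x)=-\sum_ix_i\bm a_i\bm a_i^\top$. The cost is finite for all $\x$, although $\Xi$ is unbounded and $\bm D(\x)$ can degenerate as weights tend to zero.
\end{ex}

As in \cite{MGH}, a copositive program may contain linear and semidefinite constraints, and the term $c(\x)$ in its objective. We call it \emph{equivalent} to \eqref{eq:RQP} if it has a variable $\x\in\X$ and, for each fixed $\x\in\X$, its infimum over the other variables equals $Z(\x)$. Here $\inf\emptyset=+\infty$.

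\section{Copositive Programming Reformulation}\label{sec:cop}
We first show that a single truncation of $\Xi$ preserves the worst-case costs of all decisions at once. We then reformulate the truncated problem, and finally show that our assumptions are needed.

\subsection{A Uniform Bound on the Worst-Case Scenarios}
We use the following classical result. Its use in replacing a vector by a short integer vector is familiar from Frank and Tardos \cite{FT}, who applied it to linear objectives. Here it is applied to scenarios.

\begin{thm}[{Dirichlet; see \cite[Chapter II]{Schmidt}}]\label{thm:dirichlet}
For every $\bm u\in\RR^m$ and every integer $N\ge2$, there are $q\in[N^m]$ and $\bm d\in\ZZ^m$ with $\norm{q\bm u-\bm d}_\infty\le1/N$.
\end{thm}

Let $\alpha\ge1$ be an integer that bounds $\bm S$ and $\bm t$. Let $\mathcal G_\alpha$ be the family of all functions $g:\RR^K\to\RR$ that are bounded above on $\Xi$ and are either convex or of the form
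\[
g(\bxi)=\bxi^\top\bm G\bxi+\bm h^\top\bxi,\qquad\text{with }\bm G\in\mathbb S^K\cap\ZZ^{K\times K}\text{ and }\bm h\in\RR^K\text{ bounded by }\alpha .
\]

\begin{thm}[Simultaneous Domination]\label{thm:dom}
Let $U(\alpha)=(2K^2\alpha)^{3K}$. For every $\bxi\in\Xi$ there is $\bxi'\in\Xi$ such that
\[
\norm{\bxi'}_\infty\le U(\alpha),\qquad\bxi-\bxi'\in\K\cap\ZZ^K,\qquad\text{and}\qquad g(\bxi')\ge g(\bxi)\quad\forall g\in\mathcal G_\alpha .
\]
\end{thm}

For a single quadratic function, a bound of polynomial encoding length is due to \cite{DDM}. Bounds that are uniform over a family of objectives are known for weighted least squares \cite{Stewart,Todd} and for separable convex minimization \cite{HS}. Theorem~\ref{thm:dom} requires neither convexity nor a common structure, and $\bxi'$ does not depend on $g$. Its proof uses two lemmas.

\begin{lem}\label{lem:rec}
Let $g$ be bounded above on $\Xi$.
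\begin{enumerate}
\item[(i)] If $\bxi\in\Xi$, $\bm d\in\K\cap\ZZ^K$, and $m\mapsto g(\bxi+m\bm d)$ is convex, then $g(\bxi+\bm d)\le g(\bxi)$.
\item[(ii)] If $g(\bxi)=\bxi^\top\bm G\bxi+\bm h^\top\bxi$ with real $\bm G$ and $\bm h$, then $\bm d^\top\bm G\bm d\le0$ for all $\bm d\in\K$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\bxi\in\Xi$ and $\bm d\in\K\cap\ZZ^K$, the sequence $g(\bxi+m\bm d)$, $m\in\ZZ_+$, is bounded above. A convex sequence that is bounded above is non-increasing, which gives (i). In (ii), the coefficient of $m^2$ is $\bm d^\top\bm G\bm d$, so it is non-positive. This extends to all of $\K$ by scaling and by the density of rational points in $\K$.
\end{proof}

The second lemma rounds a recession direction so that the rounding error can be magnified without leaving $\K$.

\begin{lem}\label{lem:round}
Let $N=2K^2\alpha$. Every nonzero $\bm w\in\K$ can be written as $\bm w=\lambda(\bm d+\eps)$, where
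\[
\bm d\in\K\cap\ZZ^K,\qquad1\le\norm{\bm d}_\infty\le N^{K-1},\qquad\lambda=\frac{\norm{\bm w}_\infty}{\norm{\bm d}_\infty},\qquad\norm{\eps}_\infty\le\frac1N,\qquad\bm d+N\eps\in\K .
\]
\end{lem}
\begin{proof}
The vector $\bm u=\bm w/\norm{\bm w}_\infty\in[0,1]^K$ has a coordinate equal to $1$. Apply Theorem~\ref{thm:dirichlet} to the other $K-1$ coordinates (take $q=1$ if $K=1$), and set the remaining coordinate of $\bm d$ to $q$. Then $q\le N^{K-1}$, and $\eps=q\bm u-\bm d$ is bounded by $1/N\le1/2$. Since $\bm d$ is integral, it follows that $\bm d\ge\bm0$ and $\norm{\bm d}_\infty=q$.

The integer vector $\bm S\bm d=-\bm S\eps$ is bounded by $K\alpha/N<1$, so $\bm S\bm d=\bm S\eps=\bm0$. If $d_k=0$, then $\varepsilon_k=qu_k\ge0$. If $d_k\ge1$, then $d_k+N\varepsilon_k\ge0$. Hence $\bm d+N\eps\in\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Let $N=2K^2\alpha$ and suppose that $\norm{\bxi}_\infty>N^{3K}$. We find a nonzero $\bm d\in\K\cap\ZZ^K$ with $\bxi-\bm d\in\Xi$ and $g(\bxi-\bm d)\ge g(\bxi)$ for all $g\in\mathcal G_\alpha$. Each such step lowers $\mathbf e^\top\bxi$ by at least one, so finitely many steps lead to the required $\bxi'$.

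Write $\bxi=\bm v+\bm w$, where $\bm w\in\K$ and $\bm v$ is a convex combination of vertices of $\{\bm v\ge\bm0:\bm S\bm v=\bm t\}$. By Cramer's rule, $\norm{\bm v}_\infty\le(K\alpha)^K\le N^K/2$, so $\norm{\bm w}_\infty\ge N^{3K-1}$. Lemma~\ref{lem:round} therefore gives $\bm w=\lambda(\bm d+\eps)$ with $\lambda\ge N^{2K}$. From $\eps\ge-\bm d/N$ we obtain $\bm w\ge\lambda(1-1/N)\bm d\ge\bm d$. Thus $\bxi-\bm d\in\Xi$.

Now take any $g\in\mathcal G_\alpha$. If $g$ is convex, or quadratic with $\bm d^\top\bm G\bm d=0$, then Lemma~\ref{lem:rec}(i), applied at $\bxi-\bm d$, gives $g(\bxi-\bm d)\ge g(\bxi)$. Otherwise, Lemma~\ref{lem:rec}(ii) and integrality give $\kappa:=-\bm d^\top\bm G\bm d\ge1$. Applying Lemma~\ref{lem:rec}(ii) to $\bm d+N\eps$ yields
\[
0\ \ge\ (\bm d+N\eps)^\top\bm G(\bm d+N\eps)\ \ge\ -\kappa+2N\eps^\top\bm G\bm d-K^2\alpha .
\]
Hence $\eps^\top\bm G\bm d\le\kappa/(2N)+1/4\le\kappa/2$. Moreover,
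\[
2|\bm v^\top\bm G\bm d|\le2K^2\alpha\cdot\tfrac12N^K\cdot N^{K-1}=\tfrac12N^{2K}
\qquad\text{and}\qquad
|\bm h^\top\bm d|\le K\alpha N^{K-1}\le\tfrac14N^{2K}.
\]
Substituting $\bxi=\bm v+\lambda(\bm d+\eps)$, we conclude that
\begin{align*}
g(\bxi-\bm d)-g(\bxi)&=2\lambda(\kappa-\eps^\top\bm G\bm d)-\kappa-2\bm v^\top\bm G\bm d-\bm h^\top\bm d\\
&\ge(\lambda-1)\kappa-\tfrac34N^{2K}\ \ge\ \tfrac14N^{2K}-1\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

\begin{rem}
The exponent of $\alpha$ in $U(\alpha)$ cannot be lowered below $2K-2$. For $\alpha\ge2$, the only maximizer of $2\xi_K-\xi_1^2$ subject to $\xi_{k+1}=\alpha\xi_k$, $k\in[K-1]$, has $\xi_1=\alpha^{K-1}$ and $\xi_K=\alpha^{2K-2}$.
\end{rem}

We now return to the RQP. A point has \emph{height at most} $\Delta$ if it equals $\bm p/\delta$ with $\delta\in[\Delta]$ and $\bm p\in\ZZ^n$ bounded by $\Delta$. By Cramer's rule, the vertices of $\X$ have height at most $(n\gamma)^n$. Fix an integer $\Delta\ge(n\gamma)^n$, with equality unless stated otherwise, and set
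\begin{equation}\label{eq:Q}
\Gamma=(n+1)\gamma\Delta,\qquad\alpha=4M\Gamma^4,\qquad Q=\lceil\log_2(K\,U(\alpha)+1)\rceil,\qquad\Xi_Q=\{\bxi\in\Xi:\mathbf e^\top\bxi\le2^Q-1\}.
\end{equation}
Then $Q=O(K\log(KM\Gamma))$. The set $\Xi_Q$ is compact and contains every point $\bxi'$ supplied by Theorem~\ref{thm:dom}. In particular, it is nonempty.

\begin{prop}\label{prop:trunc}
Let $\x\in\Xf$. Then $Z(\x)=c(\x)+\max_{\bxi\in\Xi_Q}f(\x,\bxi)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $f(\x,\cdot)$ is convex;
\item[(ii)] $\bm A$ and $\bm D$ are constant;
\item[(iii)] $\x$ is a convex combination of points of $\Xf$ of height at most $\Delta$.
\end{enumerate}
\end{prop}
\begin{proof}
By Theorem~\ref{thm:dom}, it is enough to write $f(\x,\cdot)$ as a non-negative combination of members of $\mathcal G_\alpha$. In case (i) it is itself a member. The same holds in case (ii): the integer matrix $\bm A^\top\bm A+\bm D$ is bounded by $M\gamma^2+\gamma\le\alpha$, and $\bm b(\x)$ is bounded by $\Gamma$ because $\norm{\x}_\infty\le\Delta$ on $\X$.

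In case (iii), let $\x=\sum_i\lambda_i\x_i$ be such a convex combination, and let $\delta_i\le\Delta$ be the denominator of $\x_i$. Expanding the squared norm gives
\[
f(\x,\bxi)=\sum_i\lambda_if(\x_i,\bxi)+\sum_{i<j}\lambda_i\lambda_j\,g_{ij}(\bxi),\qquad g_{ij}(\bxi)=-\norm{(\bm A(\x_i)-\bm A(\x_j))\bxi}^2 .
\]
The functions $f(\x_i,\cdot)$ and $g_{ij}$ are all bounded above on $\Xi$. The arrays $\delta_i\bm A(\x_i)$, $\delta_i\bm D(\x_i)$ and $\delta_i\bm b(\x_i)$ are integral and bounded by $\Gamma$. Therefore $\delta_i^2f(\x_i,\cdot)$ has integer data $(\bm G,\bm h)$ bounded by $(M+1)\Gamma^2$, and $\delta_i^2\delta_j^2g_{ij}$ has integer data bounded by $4M\Gamma^4$. Both belong to $\mathcal G_\alpha$.
\end{proof}

\subsection{A Copositive Reformulation of the Unbounded RQP}
As in \cite{MGH}, we expand the integer parameters in binary, using $\mathbf v_Q=[2^0\ \cdots\ 2^{Q-1}]^\top$. Consider the vector $\bm y=(s,\bxi,\sigma,(\bm\chi_\ell,\bm\eta_\ell)_{\ell\in[L]})$ with scalars $s,\sigma$ and $\bm\chi_\ell,\bm\eta_\ell\in\RR^Q$. Define $\bm\Pi\in\mathbb S^{2LQ+K+2}$ by
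\begin{align*}
\bm y^\top\bm\Pi\bm y={}&\norm{\bm S\bxi-s\bm t}^2+\big(\mathbf e^\top\bxi+\sigma-(2^Q-1)s\big)^2\\
&+\sum_{\ell\in[L]}\Big((\xi_\ell-\mathbf v_Q^\top\bm\chi_\ell)^2+\norm{\bm\chi_\ell+\bm\eta_\ell-s\mathbf e}^2+\bm\chi_\ell^\top\bm\eta_\ell\Big),
\end{align*}
and let
\[
\bm B(\x,\tau,\bm H)=\begin{bmatrix}\tau&-\frac12\bm b(\x)^\top\\-\frac12\bm b(\x)&-\bm H-\bm D(\x)\end{bmatrix}.
\]

\begin{thm}\label{thm:main}
Consider the following copositive program, which can be constructed in polynomial time:
\begin{equation}\label{eq:COP}
\begin{array}{cl}
\textnormal{minimize}&c(\x)+\tau\\
\textnormal{subject to}&\x\in\X,\ \tau\in\RR,\ \rho\in\RR_+,\ \bm H\in\mathbb S^K\\[1mm]
&\begin{bmatrix}\mathbb I&\bm A(\x)\\\bm A(\x)^\top&\bm H\end{bmatrix}\succeq\bm0,\qquad
\begin{bmatrix}\bm B(\x,\tau,\bm H)&\bm0\\\bm0&\bm0\end{bmatrix}+\rho\bm\Pi\cop\bm0 .
\end{array}
\end{equation}
\begin{enumerate}
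\item[(a)] If $\bm D=\bm0$, then the RQP \eqref{eq:RQP} is equivalent to \eqref{eq:COP} with the additional variables and linear constraints
\begin{equation}\label{eq:lin}
\bm\pi\in\RR^J,\quad\bm\Lambda^\pm\in\RR^{M\times J},\qquad\bm S^\top\bm\pi\ge\bm b(\x),\qquad\bm\Lambda^-\bm S\le\bm A(\x)\le\bm\Lambda^+\bm S .
\end{equation}
\item[(b)] If $\bm D$ is arbitrary and $Z$ is finite on $\X$, then the RQP \eqref{eq:RQP} is equivalent to \eqref{eq:COP}.
\end{enumerate}
\end{thm}

Part (a) removes boundedness from \cite[Theorem 3]{MGH}. Part (b) strengthens the non-convex extension in \cite[Section 5.3]{MGH}, since a bounded $\Xi$ makes $Z$ finite. The proof needs two more lemmas. The first is the known strong duality for bounded sets \cite{MGH,BCDL}, written with a single multiplier as in \cite{KKT}. We include its short proof.

\begin{lem}\label{lem:pen}
For fixed $\x\in\X$, the infimum of $\tau$ in \eqref{eq:COP} is $\max_{\bxi\in\Xi_Q}f(\x,\bxi)$.
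\end{lem}
\begin{proof}
On the non-negative orthant, every term of $\bm y^\top\bm\Pi\bm y$ is non-negative. Suppose that all terms vanish. If $s=0$, then $\bm y=\bm0$. If $s>0$, then each $\bm\chi_\ell/s$ is binary and $\bxi/s\in\Xi_Q$. Conversely, each $\bxi\in\Xi_Q$ extends to such a zero with $s=1$.

By Schur complements, the semidefinite constraint says that $\bm H\succeq\bm A(\x)^\top\bm A(\x)$. Evaluating the copositive constraint at the zeros just described thus gives $\tau\ge f(\x,\bxi)$ for all $\bxi\in\Xi_Q$.

Now let $\tau$ exceed the maximum and let $\bm H=\bm A(\x)^\top\bm A(\x)$. Consider the compact subset of the unit simplex on which the form defined by $\bm B$ is non-positive. It contains no zero of $\bm y^\top\bm\Pi\bm y$, since at such a zero that form equals $s^2(\tau-f(\x,\bxi/s))>0$. So $\bm y^\top\bm\Pi\bm y$ has a positive lower bound on this subset, and the last matrix in \eqref{eq:COP} is strictly copositive for large $\rho$.
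\end{proof}

\begin{lem}\label{lem:lin}
If $\bm D=\bm0$, then $\x\in\X$ belongs to $\Xf$ if and only if \eqref{eq:lin} is solvable.
\end{lem}
\begin{proof}
By Farkas' lemma, $\bm a^\top\bm d\le0$ holds on $\K$ if and only if $\bm S^\top\bm\pi\ge\bm a$ is solvable. Hence \eqref{eq:lin} is solvable if and only if $\bm A(\x)\bm d=\bm0$ and $\bm b(\x)^\top\bm d\le0$ for all $\bm d\in\K$. In that case $f(\x,\bxi)\le f(\x,\bxi')$ whenever $\bxi-\bxi'\in\K$, so $Z(\x)<\infty$ by Theorem~\ref{thm:dom}. Otherwise the condition fails at an integer generator $\bm d$ of $\K$, and $f(\x,\bxi+m\bm d)\to\infty$ as $m\to\infty$ for any $\bxi\in\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (a), Lemma~\ref{lem:lin} shows that the program is infeasible at every $\x\notin\Xf$. At $\x\in\Xf$ its value is $Z(\x)$, by Lemmas~\ref{lem:pen} and~\ref{lem:lin} and Proposition~\ref{prop:trunc}(i). In (b), the vertices of $\X$ lie in $\Xf$ and have height at most $\Delta$. So Proposition~\ref{prop:trunc}(iii) applies to every $\x\in\X$, and Lemma~\ref{lem:pen} gives the equivalence.
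\end{proof}

\begin{rem}
Under the hypotheses of Theorem~\ref{thm:main}, replacing the copositive cone by a semidefinite representable subcone gives a conservative approximation of the original, untruncated RQP. The matrices constructed in Lemma~\ref{lem:pen} are strictly copositive. The optimal values therefore converge to that of the RQP along any increasing sequence of subcones that exhausts the strictly copositive matrices, such as Parrilo's hierarchy \cite{Parrilo}.
\end{rem}

\subsection{Necessity of the Assumptions}
By the Tarski--Seidenberg theorem \cite{BCR}, the copositive cone is semialgebraic, and so is every partial infimum of a copositive program. If the RQP has an equivalent copositive program of any size, even with real coefficients, then $Z$ and its set of minimizers are semialgebraic. Recall that a semialgebraic subset of $\RR$ is a finite union of points and intervals, and that a univariate semialgebraic function is differentiable outside a finite set.

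\begin{prop}\label{prop:limits}
The function $Z$ can fail to be semialgebraic in each of the following situations:
\begin{enumerate}
\item[(i)] the data are rational and $\X$ is a polytope, but $Z$ is infinite at some decisions;
\item[(ii)] the data are rational and $Z$ is finite, but $\X$ is a compact set defined by convex quadratic inequalities;
\item[(iii)] $\X$ is a polytope, $Z$ is finite and $f$ is linear in $\bxi$, but $\bm S$ is irrational.
\end{enumerate}
In case (i), even the set of optimal decisions can fail to be semialgebraic.
\end{prop}
\begin{proof}
We take $c=0$ throughout.

(i) Let $\X=[0,1]^2$, $\Xi=\{\bxi\in\ZZ_+^3:\xi_1+\xi_3=1\}$ and $f=x_1\xi_1\xi_2-x_2\xi_2^2-\xi_1$. Then $Z\ge0$, with equality exactly when
\[
x_2\ge\varphi(x_1):=\sup_{k\in\ZZ,\ k\ge1}\left(\frac{x_1}{k}-\frac1{k^2}\right).
\]
Since $0\le\varphi\le1/4$, the graph of $\varphi$ is the lower boundary of the optimal set. For $x_1>0$, the supremum selects the number $1/k$ nearest to $x_1/2$. Hence $\varphi$ has a kink at $1/k+1/(k+1)$ for every $k\ge2$.

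(ii) Let $\X=\{\x:x_1^2\le x_2\le1\}$, $\Xi=\ZZ_+$ and $f=2x_1\xi-x_2\xi^2$. Then $0\le Z\le1$. For $u\in(0,1]$, the value $Z(u,u^2)=1-\min_{\xi\in\ZZ_+}(1-u\xi)^2$ equals $1$ exactly when $1/u$ is an integer.

(iii) Let $\X=[0,1]$, $\Xi=\{\bxi\in\ZZ_+^2\times\RR_+:\xi_1-\sqrt2\,\xi_2-\xi_3=1/2\}$ and $f=-\xi_3-x\xi_2$. On $\Xi$, the coordinate $\xi_3$ is positive. It takes arbitrarily small values, because the positive multiples of $\sqrt2$ are dense modulo $1$. Thus $Z(x)\to0$ as $x\downarrow0$. On $[x_0,1]$ with $x_0>0$, only the finitely many scenarios with $\xi_3+x_0\xi_2\le1/2$ can compete with $(1,0,1/2)$. If $Z$ had finitely many kinks, it would therefore equal $-\xi_3-x\xi_2$ for one fixed scenario and all small $x>0$. Its limit at $0$ would then be negative, a contradiction.
\end{proof}

\section{Extensions}\label{sec:ext}
Section~\ref{sec:lmi} treats robust matrix inequalities. Section~\ref{sec:inf} uses the same construction for non-convex problems in which some decisions have infinite cost, and Section~\ref{sec:two} turns to two-stage problems.

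\subsection{Robust Semidefinite and Copositive Constraints}\label{sec:lmi}
A robust linear matrix inequality is NP-hard already for box uncertainty, and is usually handled by enumerating vertices or by conservative approximation \cite{BN}. We are not aware of an earlier exact reformulation of polynomial size over the standard copositive cone.

\begin{thm}\label{thm:lmi}
Given $\Xi$ and an integer $p\ge1$, one can compute, in time polynomial in $p$ and the encoding length of $(\bm S,\bm t)$, a linear map $\mathcal M$ and a matrix $\bm\Psi$ such that, for all real $\bm M_0,\dots,\bm M_K\in\mathbb S^p$,
\begin{equation}\label{eq:lmi}
\bm M_0+\sum_{k\in[K]}\xi_k\bm M_k\cop\bm0\quad\forall\bxi\in\Xi
\qquad\Longleftrightarrow\qquad
\exists\rho\ge0:\ \mathcal M(\bm M_0,\dots,\bm M_K)+\rho\bm\Psi\cop\bm0 .
\end{equation}
The same statement holds with $\succeq$ in place of $\cop$ on the left.
\end{thm}

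If the matrices $\bm M_k$ are affine in the decisions, so is the constraint on the right. The theorem therefore covers robust semidefinite and second-order cone programs. It also covers robust convex quadratic constraints, because for $\bm D=\bm0$ the inequality $f(\x,\bxi)\le\tau$ reads
\[
\begin{bmatrix}\mathbb I&\bm A(\x)\bxi\\(\bm A(\x)\bxi)^\top&\tau-\bm b(\x)^\top\bxi\end{bmatrix}\succeq\bm0 .
\]
Note that a finite $\rho$ exists even when the robust constraint is tight. Strong duality alone does not ensure this, since copositive duals need not be attained \cite{CDX}.

The proof rests on two lemmas. The first describes $\Xi$ by finitely many integer vectors that are easy to recognize, in the spirit of \cite{Meyer}. Let $U=U(\gamma)$ and $U'=(KU)^K$. For $\bm k\in\{0,\dots,U\}^L$, put
\[
\Y_{\bm k}=\left\{(s,\bz)\in\{0,\dots,U'\}^{1+K}:\ \bm S\bz=s\bm t,\ \text{ and either }s=0\text{ or }\zeta_\ell=sk_\ell\ \ \forall\ell\in[L]\right\},
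\]
and let $\Y$ be the union of these sets. For $(s,\bz)\in\Y$ we have $\bz/s\in\Xi$ if $s>0$, and $\bz\in\K\cap\ZZ^K$ if $s=0$.

\begin{lem}\label{lem:gen}
For every $\bxi\in\Xi$ there is $\bm k$ with $(1,\bxi)\in\cone(\Y_{\bm k})$.
\end{lem}
\begin{proof}
Take $\bxi'$ from Theorem~\ref{thm:dom} with $\alpha=\gamma$, and let $\bm k=(\xi_1',\dots,\xi_L')$. Then $(0,\bxi-\bxi')$ lies in $\{0\}\times\K$, and $(1,\bxi')$ lies in $\{(s,\bz)\ge\bm0:\bm S\bz=s\bm t,\ \zeta_\ell=sk_\ell\ \forall\ell\in[L]\}$. Each of these two cones is cut out of $\RR_+^{K+1}$ by integer equations with coefficients bounded by $U$. By Cramer's rule, its extreme rays have integer generators bounded by $K!\,U^K\le U'$. These generators belong to $\Y_{\bm k}$.
\end{proof}

The second lemma merges exponentially many copositive constraints into one. The last step of its proof is the mass-shifting argument of Motzkin and Straus \cite{MS}; compare also the copositive completion theorem of \cite{HJR}.

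\begin{lem}\label{lem:circuit}
Let $\mathcal A\subseteq\ZZ_+^I$ be the set of outputs, read in binary, of a given Boolean circuit. In time polynomial in $p$, $I$ and the size of the circuit, one can compute a linear map $\mathcal M$ and a matrix $\bm\Psi$ such that, for all $\bm M_1,\dots,\bm M_I\in\mathbb S^p$,
\[
\sum_{i\in[I]}a_i\bm M_i\cop\bm0\quad\forall\bm a\in\mathcal A
\qquad\Longleftrightarrow\qquad
\exists\rho\ge0:\ \mathcal M(\bm M_1,\dots,\bm M_I)+\rho\bm\Psi\cop\bm0 .
\]
\end{lem}
\begin{proof}
We may assume that all gates are NAND gates. For binary variables, $z_3=\mathrm{NAND}(z_1,z_2)$ holds if and only if $z_1+z_2+2z_3-z_4=2$ for some binary $z_4$. The computations of the circuit are thus the solutions $\bm z\in\{0,1\}^m$ of an integer system $\bm F\bm z=2\mathbf e$, and the output is linear in $\bm z$. So the left-hand condition takes the form
\begin{equation}\label{eq:bin}
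\sum_{j\in[m]}z_j\bm E_j\cop\bm0\qquad\forall\bm z\in\{0,1\}^m\text{ with }\bm F\bm z=2\mathbf e,
\end{equation}
where the $\bm E_j$ are linear in the $\bm M_i$. In the variables $\bm v,\bm u_j,\bm w_j\in\RR^p$, $j\in[m]$, define the quadratic forms
\begin{gather*}
\Phi=\sum_j\big(2\bm v^\top\bm E_j\bm u_j-\bm u_j^\top\bm E_j\bm u_j\big),\\
\Psi_1=\sum_j\norm{\bm u_j+\bm w_j-\bm v}^2+\sum_l\Big\|\sum_jF_{lj}\bm u_j-2\bm v\Big\|^2,\qquad
\Psi_2=\sum_j(\mathbf e^\top\bm u_j)(\mathbf e^\top\bm w_j).
\end{gather*}
Let $\mathcal M$ and $\bm\Psi$ be the matrices of $\Phi$ and $\Psi_1+\Psi_2$. For $\bm z$ as in \eqref{eq:bin} and $\bm v\ge\bm0$, the choice $\bm u_j=z_j\bm v$, $\bm w_j=(1-z_j)\bm v$ gives $\Psi_1=\Psi_2=0$ and $\Phi=\sum_jz_j\bm v^\top\bm E_j\bm v$. This proves the implication from right to left.

For the converse, assume \eqref{eq:bin}, and let $\mu=\sum_j\norm{\bm E_j}$ and $\rho_1=\mu(2+\norm{\bm F}_F^2)$. First consider a non-negative point with $\Psi_2=0$. Put $z_j=1$ if $\bm w_j=\bm0$, and otherwise put $z_j=0$, in which case $\bm u_j=\bm0$. With $\bm r_j=\bm u_j+\bm w_j-\bm v$ we have $\bm u_j=z_j(\bm v+\bm r_j)$. The terms of $\Phi$ that are linear in $\bm r_j$ cancel, and
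\[
\Phi=\sum_jz_j\big(\bm v^\top\bm E_j\bm v-\bm r_j^\top\bm E_j\bm r_j\big)\ \ge\ \sum_jz_j\bm v^\top\bm E_j\bm v-\mu\Psi_1 .
\]
If $\bm F\bm z=2\mathbf e$, the last sum is non-negative. If not, then $|(\bm F\bm z)_l-2|\ge1$ for some $l$. Applying the Cauchy--Schwarz inequality to
\[
\big((\bm F\bm z)_l-2\big)\bm v=\Big(\sum_jF_{lj}\bm u_j-2\bm v\Big)-\sum_jF_{lj}z_j\bm r_j
\]
gives $\norm{\bm v}^2\le(1+\norm{\bm F}_F^2)\Psi_1$, while the sum in question is at least $-\mu\norm{\bm v}^2$. In both cases $\Phi+\rho_1\Psi_1\ge0$.

Next consider the finitely many directions that have a $+1$ in one entry of some $\bm u_j$, a $-1$ in one entry of the corresponding $\bm w_j$, and zeros elsewhere. The form $\Psi_2$ equals $-1$ at each of them. For large $\rho_2\ge0$, the form $\Phi+\rho_1\Psi_1+\rho_2\Psi_2$ is thus strictly concave along all of them. A minimizer of this form over the unit simplex cannot have positive entries in both $\bm u_j$ and $\bm w_j$, since it could then be moved both ways along such a direction. So $\Psi_2=0$ at the minimizer, and the minimum is non-negative by the previous step. As $\Psi_1,\Psi_2\ge0$ on the orthant, $\rho=\max\{\rho_1,\rho_2\}$ has the required property.
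\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lmi}]
The left side of \eqref{eq:lmi} holds if and only if $s\bm M_0+\sum_k\zeta_k\bm M_k\cop\bm0$ for all $(s,\bz)\in\Y$. Sufficiency follows from Lemma~\ref{lem:gen}. For necessity, use the scenario $\bz/s$ if $s>0$. If $s=0$, use the scenarios $\bxi+m\bz$, divide by $m$, and let $m\to\infty$.

Consider the procedure that reads $(\bm k,s,\bz)$ and returns $(s,\bz)$ if $\bm k\in\{0,\dots,U\}^L$ and $(s,\bz)\in\Y_{\bm k}$, and $\bm0$ otherwise. It runs in polynomial time on inputs of polynomial length, so it can be compiled into a circuit in polynomial time \cite[Chapter 6]{AB}. Its set of outputs is $\Y$, and Lemma~\ref{lem:circuit} gives \eqref{eq:lmi}. The semidefinite version follows because $\bm M\succeq\bm0$ if and only if $\left[\begin{smallmatrix}\bm M&-\bm M\\-\bm M&\bm M\end{smallmatrix}\right]\cop\bm0$.
\end{proof}

\subsection{Non-Convex Terms with Infinite Worst-Case Costs}\label{sec:inf}
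Although $Z$ need not have a copositive description, its domain always does.

\begin{prop}\label{prop:domain}
For every RQP \eqref{eq:RQP}, one can construct in polynomial time a system of linear, semidefinite and copositive constraints whose projection onto $\x$ is exactly $\Xf$.
\end{prop}
\begin{proof}
Let $\mathcal V$ be the set of square matrices of order $K+1$ whose columns lie in a common $\Y_{\bm k}$. We claim that $\x\in\X$ belongs to $\Xf$ if and only if there are $\tau'$ and $\bm H'\succeq\bm A(\x)^\top\bm A(\x)$ with
\begin{equation}\label{eq:V}
\bm V^\top\bm B(\x,\tau',\bm H')\bm V\cop\bm0\qquad\forall\bm V\in\mathcal V .
\end{equation}
By Lemma~\ref{lem:gen} and Carath\'eodory's theorem, each $\bxi\in\Xi$ satisfies $(1,\bxi)=\bm V\bm v$ for some $\bm V\in\mathcal V$ and $\bm v\ge\bm0$. Hence \eqref{eq:V} implies $f(\x,\cdot)\le\tau'$ on $\Xi$.

Conversely, let $\x\in\Xf$, $\bm H'=\bm A(\x)^\top\bm A(\x)$ and $\bm G=\bm H'+\bm D(\x)$. Fix finitely many integer generators $\bm d_j$ of $\K$. Given $\bxi\in\Xi$ and $\mu_j\ge0$, round the $\mu_j$ independently to adjacent integers $\nu_j$ with $\mathbb E\nu_j=\mu_j$. Then $\bxi+\sum_j\nu_j\bm d_j\in\Xi$, and
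\[
f\Big(\x,\bxi+\sum_j\mu_j\bm d_j\Big)=\mathbb E f\Big(\x,\bxi+\sum_j\nu_j\bm d_j\Big)-\sum_j\operatorname{Var}(\nu_j)\,\bm d_j^\top\bm G\bm d_j .
\]
The variances are at most $1/4$, so $f(\x,\cdot)$ has a finite supremum $\tau'$ on $\Xi+\K$. Let $(s,\bz)=\bm V\bm v$ with $\bm V\in\mathcal V$ and $\bm v\ge\bm0$. If $s=0$, then $\bz\in\K$, and the form in \eqref{eq:V} equals $-\bz^\top\bm G\bz\ge0$ by Lemma~\ref{lem:rec}(ii). If $s>0$, then $\bz/s$ is an element of $\K$ plus a convex combination of scenarios with the same integer part $\bm k$. Thus $\bz/s\in\Xi+\K$, and the form equals $s^2(\tau'-f(\x,\bz/s))\ge0$. This proves the claim.

Finally,
\[
\bm V^\top\bm B\bm V=\sum_{a,b,i,j}V_{ai}V_{bj}\cdot\tfrac12B_{ab}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).
\]
A circuit of polynomial size reads $(\bm k,\bm V)$ and returns the products $V_{ai}V_{bj}$ if $\bm k$ is admissible and all columns of $\bm V$ lie in $\Y_{\bm k}$, and zeros otherwise. Lemma~\ref{lem:circuit} turns \eqref{eq:V} into one copositive constraint that is affine in $(\x,\tau',\bm H')$ and a new scalar variable. The condition on $\bm H'$ is a semidefinite constraint, as in \eqref{eq:COP}.
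\end{proof}

\begin{thm}\label{thm:infinite}
The RQP \eqref{eq:RQP} is equivalent to a copositive program that can be constructed in polynomial time in each of the following cases:
\begin{enumerate}
\item[(i)] $f(\x,\cdot)$ is convex for every $\x\in\X$;
\item[(ii)] $\bm A$ and $\bm D$ are constant;
\item[(iii)] $\Xf$ is the convex hull of points of height at most $\Delta$, where $\Delta$ is given in binary as part of the input.
\end{enumerate}
\end{thm}
\begin{proof}
Append the system of Proposition~\ref{prop:domain}, with its own auxiliary variables, to \eqref{eq:COP}. In case (iii), use the larger of the given $\Delta$ and $(n\gamma)^n$ in \eqref{eq:Q}. The resulting program is infeasible at $\x\notin\Xf$. At $\x\in\Xf$ its value is $Z(\x)$, by Lemma~\ref{lem:pen} and Proposition~\ref{prop:trunc}.
\end{proof}

\subsection{Two-Stage Robust Quadratic Optimization}\label{sec:two}
The two-stage model of \cite[Section 5.1]{MGH} minimizes over $\x\in\X$ the function
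\begin{gather*}
Z_2(\x)=c(\x)+\sup_{\bxi\in\Xi}\left\{\norm{\bm A(\x)\bxi}^2+\bm b(\x)^\top\bxi+\mathcal R(\x,\bxi)\right\},\\
\mathcal R(\x,\bxi)=\inf_{\bm y}\left\{\norm{\bm P\bm y}^2+(\bm R\bxi+\bm r)^\top\bm y:\ \bm T(\x)\bxi+\bm h(\x)\le\bm W\bm y\right\},
\end{gather*}
where $\bm T$ and $\bm h$ are affine. We again take all data to be rational. The dual of the recourse problem has the feasible set
\[
\Theta(\bxi)=\{(\bm\theta,\bm u):\ \bm\theta\ge\bm0,\ \bm W^\top\bm\theta-2\bm P^\top\bm u=\bm R\bxi+\bm r\}.
\]
This set is always nonempty if $\bm P$ has full column rank.

\begin{thm}\label{thm:two}
The two-stage problem is equivalent to a copositive program that can be constructed in polynomial time in each of the following cases:
\begin{enumerate}
\item[(i)] $Z_2$ is real-valued on $\X$;
\item[(ii)] $\bm A$ and $\bm T$ are constant, and $\Theta(\bxi)\ne\emptyset$ for all $\bxi\in\Xi$;
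\item[(iii)] $\bm R=\bm0$, and the set $\Theta=\Theta(\bxi)$ is nonempty.
\end{enumerate}
\end{thm}

The hypotheses of \cite[Theorem 4]{MGH}, namely a bounded $\Xi$, complete recourse and full column rank of $\bm P$, imply (i). In (ii) and (iii), the recourse problem may even be infeasible for some decisions.

\begin{proof}
By quadratic programming duality \cite{Dorn}, if the recourse problem is feasible or $\Theta(\bxi)\neq\emptyset$, then
\[
\mathcal R(\x,\bxi)=\sup_{(\bm\theta,\bm u)\in\Theta(\bxi)}\ (\bm T(\x)\bxi+\bm h(\x))^\top\bm\theta-\norm{\bm u}^2,
\]
with infinite values allowed. In case (i), the recourse problem is always feasible because $Z_2<\infty$, and some $\Theta(\bxi)$ is nonempty because $Z_2>-\infty$. In all three cases, $Z_2(\x)-c(\x)$ is therefore the supremum of
\[
\hat f(\x,\bxi,\bm\theta,\bm u)=\norm{\bm A(\x)\bxi}^2+\bm b(\x)^\top\bxi+(\bm T(\x)\bxi+\bm h(\x))^\top\bm\theta-\norm{\bm u}^2
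\]
over the nonempty set $\{(\bxi,\bm\theta,\bm u):\bxi\in\Xi,\ (\bm\theta,\bm u)\in\Theta(\bxi)\}$. Writing $\bm u$ as a difference of non-negative vectors makes this an instance of \eqref{eq:RQP}. Case (i) follows from Theorem~\ref{thm:main}(b), and case (ii) from Theorem~\ref{thm:infinite}(ii).

In case (iii), we claim that $Z_2(\x)<\infty$ if and only if every $(s,\bz)\in\Y$ satisfies
\begin{align}
&\bm A(\x)\bz=\bm0\ \text{ and }\ \bm b(\x)^\top\bz+\bm\theta^\top\bm T(\x)\bz\le0\quad\forall(\bm\theta,\bm u)\in\Theta&&\text{if }s=0,\label{eq:ray}\\
&\bm\theta^\top(\bm T(\x)\bz+s\bm h(\x))\le0\quad\forall\bm\theta\ge\bm0\text{ with }\bm W^\top\bm\theta=\bm0&&\text{if }s>0.\label{eq:feas}
\end{align}
If \eqref{eq:ray} fails, then $\hat f$ is unbounded along $\bxi+m\bz$ for some fixed $(\bm\theta,\bm u)\in\Theta$. By Farkas' lemma, \eqref{eq:feas} says that the recourse problem is feasible at the scenario $\bz/s$. So both conditions are necessary.

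Conversely, by Lemma~\ref{lem:gen}, each $\bxi\in\Xi$ is a convex combination of the finitely many scenarios $\bz/s$ plus a non-negative combination of vectors $\bz$ with $s=0$. By \eqref{eq:ray}, dropping the second part does not decrease $\hat f$. Since $\hat f$ is convex in $\bxi$, only the scenarios $\bz/s$ matter, and their costs are finite by \eqref{eq:feas}. This proves the claim.

In \eqref{eq:ray} and \eqref{eq:feas}, the two polyhedra over which we quantify can be replaced by finitely many generating points and directions of polynomial encoding length. Hence $\{\x\in\X:Z_2(\x)<\infty\}$ is a polytope, each of whose defining inequalities has polynomial encoding length. By \cite[Theorem 10.2]{Schrijver}, its vertices have height at most some $\Delta$ whose logarithm is a fixed polynomial in the input length. Theorem~\ref{thm:infinite}(iii) now applies.
\end{proof}

\begin{rem}
Complete recourse alone does not suffice when $\Xi$ is unbounded. Take $\X=[0,1]$, $\Xi=\ZZ_+$, $A(x)=x$, $b=1$, $c=0$ and $\mathcal R(x,\xi)=\min_{y\ge0}(y^2-2\xi y)=-\xi^2$. Then $Z_2(x)=\sup_{\xi\in\ZZ_+}(\xi-(1-x^2)\xi^2)$ has a kink wherever $1-x^2=1/(2k+1)$ for an integer $k\ge1$, so it is not semialgebraic.
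\end{rem}

\section{Conclusion}\label{sec:concl}
For rational data, robust convex quadratic and semidefinite programs have exact polynomial-size copositive reformulations over all nonempty mixed-integer polyhedral uncertainty sets. For non-convex and two-stage objectives, finiteness of the worst-case cost takes the place of boundedness, and it cannot be omitted in general. These results concern exactness and encoding length. The programs contain large coefficients, and we have not tested them numerically. It would be useful to find smaller truncation bounds for structured uncertainty sets, and to compare the semidefinite approximations arising from Theorem~\ref{thm:lmi} with those of \cite{BN}.

\end{document}
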